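# The Price of Local Search in Metric Learning and Co-embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric learning models are often trained by local search in a dimension far below the rank of the optimal metric. We determine exactly what such training guarantees. For losses that are sums over pairs, three moment conditions describe all distributions of distances that can occur at a second-order stationary point. For every convex loss and every dimension, we then give a formula for the best guarantee obtainable by redesigning the training loss. Convex training losses approach this value, and true local minima of bipartite co-embedding problems match it. When the data can be fitted exactly in some dimension, an explicit training loss makes every local minimum as good as a Gaussian projection of the exact solution. Without an exact fit, local search asymptotically needs exactly twice the dimension that projection needs.

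## 1 Introduction

Metric learning seeks a positive semi-definite matrix $C$ whose induced distances suit a given task. Mirzazadeh et al. (2015) showed that co-embedding, including multi-label prediction and tagging, is a convex problem of this kind. Following Burer & Monteiro (2003) and Journée et al. (2010), they write $C=QQ'$ and optimize locally over matrices $Q$ with $d$ columns. Their theory concerns values of $d$ above the optimal rank $d^*$. Their experiments show something it does not cover: local minima become nearly optimal while $d$ is still much smaller than $d^*$.

Later work has mostly asked when every local minimum is global. For semi-definite programs this holds generically once $d$ is of order the square root of the number of constraints (Boumal et al., 2016). For objectives with condition number $\kappa$, it holds once $d\ge d^*$ and $d>(\kappa-1)^2d^*/4$ (Zhang, 2022). For the squared stress with all distances known exactly, one extra dimension suffices (Yan & Zhao, 2026, following Criscitiello, 2026). Hu (2026) certifies optimality at a prescribed rank.

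Less is known when spurious minima are present. For linear objectives on products of spheres, Mei et al. (2017) bound the relative error of every local optimum by $O(1/d)$. Tsikouras et al. (2024) show that the maximum distortion of a projection has bad local minima. They recover the guarantee of Johnson & Lindenstrauss (1984) by optimizing over distributions of projections from a prescribed starting point.

In this paper, we answer two questions for pairwise losses, in every dimension. How bad can a local minimum be? And how much can be gained by training on a different loss from the one being evaluated? Proposition 1 answers the first and Theorem 1 the second. Neither makes an assumption on the features, on which pairs are observed, or on $d^*$.

Training on a modified objective is known in combinatorial optimization as non-oblivious local search (Khanna et al., 1998; Filmus & Ward, 2014). Matching a pointwise certificate with a worst-case instance is familiar from the price of anarchy (Roughgarden, 2015; Paccagnan et al., 2020). Here the certificate turns out to be a form of Stein's equation (Stein, 1986; Barbour, 1990).

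The paper ends with two case studies. In the first, we find the exact worst case for local minima of metric stress, and obtain Johnson–Lindenstrauss and Bourgain embeddings from arbitrary local minima. The second treats multi-label and tagging losses. These couple several distances, and for them we prove only an upper bound.

## 2 Metric Learning in a Fixed Dimension

An *instance* is a finite list of vectors $\mathbf a_i\in\mathbb R^p$, labels $y_i$ from a fixed finite set, and positive weights $w_i$ that sum to one. A loss $\varphi$ defines the objective
$$L_\varphi(C)=\sum_i w_i\,\varphi_{y_i}(\mathbf a_i'C\mathbf a_i). \tag{1}$$
Typically $\mathbf a_i$ is a difference of feature vectors divided by a target distance, and the label says whether the pair should be linked. A trace regularizer is one more label, with a linear loss on the coordinate vectors. All losses and test functions below may depend on the label, which we omit from the notation.

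An instance is *free* if its coordinates are divided into two sets and each $\mathbf a_i$ has the form $(\mathbf e_u-\mathbf e_v)/\delta_i$, with $u$ and $v$ in different sets. This is co-embedding with indicator features: the rows of $Q$ place the vertices of a bipartite multigraph in $\mathbb R^d$.

For $Q\in\mathbb R^{p\times d}$ and a comparison matrix $C\succeq0$ of any rank, put
$$t_i=\|Q'\mathbf a_i\|^2,\qquad s_i=\mathbf a_i'C\mathbf a_i .$$
The *profile* of $(Q,C)$ is the law of $(y_i,t_i,s_i)$ when $i$ is drawn according to the weights.

Call $\varphi$ *regular* if $\mathbf x\mapsto\varphi(\|\mathbf x\|^2)$ is twice continuously differentiable. Equivalently, $\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ and $t\varphi''(t)\to0$ as $t\to0$. With $\mathbf q=Q'\mathbf a$ and $\mathbf z=\Delta'\mathbf a$, the first and second derivatives of $L_\varphi(QQ')$ in the direction $\Delta$ are
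$$2\,\mathbb E\big[\varphi'(t)\langle\mathbf q,\mathbf z\rangle\big]
\quad\text{and}\quad
\mathbb E\big[2\varphi'(t)\|\mathbf z\|^2+4\varphi''(t)\langle\mathbf q,\mathbf z\rangle^2\big]. \tag{2}$$
Terms containing $\varphi''$ are read as zero at $t=0$. We call $Q$ *stable* if the gradient vanishes and the Hessian is positive semi-definite. Every local minimum is stable.

## 3 Local Minima as Moment Conditions

The dimension enters through the operator
$$\mathcal D\varphi(t)=\varphi'(t)+\tfrac2d\,t\varphi''(t),$$
which is the Laplacian of $\varphi(\|\mathbf x\|^2)$ divided by $2d$. We say that $\varphi$ has a *well* if $\varphi'(t_0)=0<\varphi''(t_0)$ for some label and some $t_0>0$.

**Proposition 1.** *Let $\varphi$ be regular.*

1. *If $Q$ is stable and $C\succeq0$, the profile of $(Q,C)$ satisfies*
$$\mathbb E[t\varphi'(t)]=0,\qquad \mathbb E[t^2\varphi''(t)]\ge0,\qquad \mathbb E[s\,\mathcal D\varphi(t)]\ge0. \tag{3}$$
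2. *Every finitely supported law $\pi$ satisfying (3) is the profile of a stable $Q$ and a rank-one $C$, in an instance with $p=d+1$.*
3. *Suppose also that $\varphi$ has a well and that $s\le B$ under $\pi$, where $B>0$. Then $\pi$ is a weak limit of profiles in which the instance is free, $Q$ is a local minimum, and $C$ has rank one. These profiles have uniformly bounded support and satisfy $s\le B$.*

*Proof.* **Part 1:** Taking $\Delta=Q$ in (2) gives the first two conditions. For the third, write $C=\sum_l\mathbf c_l\mathbf c_l'$ and sum the second derivative over $\Delta=\mathbf c_l\mathbf e_j'$, for all $l$ and all $j\le d$. The sum is $2d\,\mathbb E[s\,\mathcal D\varphi(t)]$. This averaging step is the one used by Mei et al. (2017).

**Part 2:** Divide the weight of each atom $(y,t,s)$ equally among the vectors $\mathbf a=(\sqrt t\,\theta,\sqrt s)$, where $\theta\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Let $Q=[I\ \ \mathbf 0]'$ and $C=\mathbf e_{d+1}\mathbf e_{d+1}'$. The profile is then $\pi$.

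A general direction has $\mathbf z=\sqrt t\,M\theta+\sqrt s\,\mathbf v$. Terms that are odd in $\theta$ cancel, so the first derivative is $\frac2d\mathbb E[t\varphi']\operatorname{tr}M=0$. The second derivative is
$$\tfrac2d\,\mathbb E[t\varphi']\,\|M\|_F^2+4\,\mathbb E[t^2\varphi'']\,\mathbb E(\theta'M\theta)^2+2\,\mathbb E[s\,\mathcal D\varphi]\,\|\mathbf v\|^2\ \ge\ 0 .$$

**Part 3:** This is Lemma 1 in the appendix. □

The proof uses regularity only near the values of $t$ that occur. Part 3 is the difficult part. In a free instance every vertex moves independently, so one might expect local minimality to imply much more than (3). The construction shows that it does not, by repeating the instance of Part 2 at many length scales.

## 4 The Optimal Training Loss

Let $h$ be the loss used for evaluation. Fix a compact interval $K\subset[0,\infty)$ and a continuous benchmark $b$ on $K$. Two choices are of particular interest:

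- Taking $K=\{1\}$ and $b=0$ describes instances whose target distances can be fitted exactly.
- Taking $K=[0,B]$ and $b=h$ measures excess loss over all metrics with bounded distances.

A *surrogate* is a regular $\varphi$ such that $\varphi(t)\to\infty$ as $t\to\infty$ and $t\varphi''(t)$ grows at most polynomially. It need not be convex. Its worst-case performance is
$$\operatorname{gap}_d(\varphi)=\sup\big\{L_h(QQ')-L_b(C)\big\},$$
where the supremum is over all instances, all $Q\in\mathbb R^{p\times d}$ that are stable for $\varphi$, and all $C\succeq0$ with every $s_i\in K$.

**Stein laws.** Let $U$ be the squared norm of an independent uniform point in the unit ball of $\mathbb R^d$. Its density on $[0,1]$ is $\frac d2u^{d/2-1}$. Integration by parts gives
$$\mathbb E_U[\mathcal D\varphi(tU)]=\varphi'(t). \tag{4}$$
Conversely, if $m$ is continuous and $\varphi'(t)=\mathbb E_U[m(tU)]$, then $\mathcal D\varphi=m$. A law of $(y,t,s)$ with $t\ge0$ and $s\in K$ is a *Stein law* if
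$$\mathbb E[s\,m(t)]=\mathbb E[t\,m(tU)]\qquad\text{for all measurable } m\ge0. \tag{5}$$
This is a radial form of the zero-bias identity of Goldstein & Reinert (1997). Taking $m(t)=t^{k-1}$ gives
$$\mathbb E[t^k]=\big(1+\tfrac{2(k-1)}d\big)\,\mathbb E[s\,t^{k-1}]. \tag{6}$$
Each moment of $t$ is therefore bounded uniformly over Stein laws and over $d$. It follows that (5) extends to all $m$ of polynomial growth. It also follows that the set $\mathcal S_d$ of Stein laws is convex and weakly compact. Define
$$V_d=\inf_{c>0}\ \max_{\pi\in\mathcal S_d}\ \mathbb E_\pi\big[h(ct)-b(s)\big]. \tag{7}$$

For comparison, let $\xi=\chi^2_d/d$. A Gaussian projection of $C$ to $d$ dimensions, scaled by $\sqrt c$, turns each $s_i$ into a variable distributed as $cs_i\xi$. Its guarantee in expectation is
$$G_d=\inf_{c>0}\ \max_{y,\ s\in K}\ \mathbb E\big[h(cs\xi)-b(s)\big].$$
For constant $s$, the choice $t=s\xi$ is a Stein law, because $\chi^2_{d+2}U$ is distributed as $\chi^2_d$. Hence $V_d\ge G_d$.

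**Theorem 1.** *Let $h$ be convex, continuous and of polynomial growth. In every dimension $d\ge1$,*
$$\inf_\varphi\ \operatorname{gap}_d(\varphi)=V_d .$$
*More precisely:*

1. *Every surrogate has $\operatorname{gap}_d(\varphi)\ge V_d$, even if $C$ is restricted to rank at most one. Suppose $K=[0,B]$ with $B>0$, and $\varphi$ has a well or satisfies $\varphi''>0$. Then the bound still holds when the supremum is further restricted to local minima of free instances.*
2. *For every $\epsilon>0$, some smooth surrogate with $\varphi''>0$ has $\operatorname{gap}_d(\varphi)\le V_d+\epsilon$.*

*Proof.* **Part 1:** The expectation in (7) is convex and continuous in $c$. It is affine in $\pi$, and continuous in $\pi$ by (6). The minimax theorem of Sion (1958) thus provides one Stein law for which
$$\mathbb E[h(ct)-b(s)]\ge V_d\qquad\text{for all }c\ge0,$$
where the case $c=0$ follows by continuity.

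Given $\varphi$, let $c\ge0$ minimize $F(c)=\mathbb E[\varphi(ct)]$ under this law. A minimizer exists because $F$ is either constant or tends to infinity. The law of $(y,ct,s)$ satisfies the first two conditions in (3). They are trivial if $c=0$, and otherwise they say that $F'(c)=0$ and $F''(c)\ge0$. It satisfies the third because (4) and (5) give
$$\mathbb E[s\,\mathcal D\varphi(ct)]=\mathbb E[t\,\varphi'(ct)]=F'(c)\ge0 .$$

The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported law with $s\in K$ has the same three moments in (3) and the same mean of $h-b$. Proposition 1(2) now gives the lower bound, and Proposition 1(3) gives the refinement when $\varphi$ has a well.

If $\varphi''>0$ and there is no well, then $\varphi'>0$ on $(0,\infty)$, so (3) forces $t=0$. Such a law is realized on a perfect matching by the global minimum $Q=0$.

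**Part 2:** By (3), we have $\operatorname{gap}_d(\varphi)\le V$ as soon as, for some $c>0$,
$$h(t)-b(s)+cs\,\mathcal D\varphi(t)-t\varphi'(t)\le V\qquad\text{for all }y,\ t\ge0,\ s\in K. \tag{8}$$
We first obtain (8) by duality, as in the linear programming approach to ergodic control (Stockbridge, 1990).

Choose $c$ so that the maximum in (7) is less than $V:=V_d+\epsilon/2$. Choose an integer $k\ge3$ with $h(t)=o(t^k)$. For $\psi\in C_c^\infty([0,\infty))$, let $\Psi_\psi$ denote the left side of (8) with $\varphi=t^k+\psi$. This function is continuous, depends affinely on $\psi$, and is asymptotic to $-kt^k$.

Suppose that $\max\Psi_\psi>V$ for every $\psi$. The sets of laws
$$P_\psi=\{\pi:\ \mathbb E_\pi\Psi_\psi\ge V\}$$
are tight and weakly closed, hence compact. Every convex combination of finitely many $\Psi_\psi$ has the same form, and so has maximum above $V$. By the minimax theorem on the simplex, any finitely many $P_\psi$ therefore intersect. Thus some law $\pi$ lies in all of them.

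This law has a finite $k$th moment. Replacing $\psi$ by its real multiples shows that
$$\mathbb E_\pi[cs\,\mathcal D\psi(t)-t\psi'(t)]=0. \tag{9}$$
Identity (9) extends to every smooth $\psi$ with $|\psi'|+t|\psi''|=O(1+t^{k-1})$. To see this, multiply $\psi'$ by a smooth cutoff at scale $R$ and let $R\to\infty$, using dominated convergence.

Taking $\psi'(t)=\mathbb E_U[m(tU)]$ for $m\in C_c^\infty([0,\infty))$ shows that $(y,t/c,s)$ has a Stein law. Taking $\psi=t^k$ gives $\mathbb E_\pi[h(t)-b(s)]=\mathbb E_\pi\Psi_0\ge V$. This contradicts the choice of $c$. So (8) holds for some $\varphi=t^k+\psi$.

It remains to make $\varphi$ convex. Following an idea of Alvarez et al. (1997), consider its convex envelope $\bar\varphi$ on $[0,\infty)$. It equals $t^k$ for large $t$. Its derivative equals $\varphi'$ at positive points where the two functions agree, and is constant on the intervals between contact points. Thus $\bar\varphi'$ is locally Lipschitz.

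At almost every contact point, $\bar\varphi''\le\varphi''$, so (8) holds there for $\bar\varphi$. On an interval between contact points, $\bar\varphi$ has a constant slope $\lambda$. At a positive endpoint we have $\varphi'=\lambda$ and $\varphi''\ge0$. At an endpoint equal to zero we have $\varphi'\ge\lambda$. In either case (8) gives
$$h(t)-b(s)+cs\lambda-t\lambda\le V$$
at that endpoint. Convexity of $h$ extends this inequality across the interval. Hence $\bar\varphi$ satisfies (8) almost everywhere.

Finally, put $\varphi_\eta(t)=\mathbb E[\bar\varphi(t+\eta Z)]+\eta t^2$, where $Z$ has a smooth density supported in $(0,1)$. This is a smooth surrogate with $\varphi_\eta''>0$. Average (8) for $\bar\varphi$ over the points $t+\eta Z$. This shows that $\varphi_\eta$ satisfies (8) up to an error that tends to zero with $\eta$, uniformly on bounded intervals. For large $t$, the left side of (8) tends to $-\infty$ uniformly in $\eta\le1$. A small $\eta$ therefore gives (8) with $V_d+\epsilon$ in place of $V$. □

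The certificate (8) tolerates inexact optimization. If the gradient has norm at most $\epsilon_1$ and the Hessian is at least $-\epsilon_2I$, the same argument adds only $(\epsilon_1\|Q\|_F+c\,\epsilon_2\operatorname{tr}C)/2$ to the bound.

When an exact fit exists, (8) can be solved in closed form, and $h$ need not be convex.

**Corollary 1.** *If $K=\{1\}$ and $b=0$, then $V_d=G_d$. Moreover, let $h$ be any continuous loss of polynomial growth, let $c>0$, and put $\bar h=\mathbb E[h(c\xi)]$ for each label. Define $\varphi$ by*
$$\varphi'(t)=\frac d{2c}\,t^{-d/2}e^{dt/(2c)}\int_t^\infty\big(h(u)-\bar h\big)\,u^{d/2-1}e^{-du/(2c)}\,\mathrm du. \tag{10}$$
*On any instance that admits $C\succeq0$ with all $s_i=1$, every stable point for $\varphi$ satisfies*
$$L_h(QQ')\le\sum_iw_i\bar h_{y_i}.$$
*The right side is the expected loss of the scaled Gaussian projection of $C$.*

*Proof.* When $s=1$, recursion (6), applied to each label, gives the moments of $\xi$. These determine its law, so $V_d=G_d$.

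Differentiating (10) gives Stein's equation
$$c\,\mathcal D\varphi(t)-t\varphi'(t)=\bar h-h(t).$$
The integral in (10) over all of $(0,\infty)$ is zero, so $\varphi'(t)\to(\bar h-h(0))/c$ as $t\to0$. The equation then gives $t\varphi''(t)\to0$, so $\varphi$ is regular. Now average the equation over the instance and apply (3). □

The loss (10) depends only on $h$, $c$ and $d$, so the exact solution $C$ is never computed. If $\liminf_{t\to\infty}h(t)>\bar h$, then $\varphi\to\infty$ and stable points exist.

## 5 The Price of Local Search in High Dimension

Without an exact fit, a Stein law can correlate $s$ with the fluctuations of $t$. This has a cost that no surrogate removes. Let $K=[0,B]$ and $b=h$, and define
$$\Gamma=\max\big\{\mathbb E[t^2h''(t)]:\ \text{laws of }(y,t)\text{ with }t\in[0,B]\text{ and }\mathbb E[th'(t)]=0\big\}.$$

**Corollary 2.** *Let $h\in C^2[0,\infty)$ be convex, with $h''$ of polynomial growth. Suppose that $\Gamma>0$ and that $h'$ takes both signs as $y$ and $t\in(0,B)$ vary. Then, as $d\to\infty$,*
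$$G_d\sim\Gamma/d\qquad\text{and}\qquad V_d\sim2\Gamma/d .$$

*Proof.* **Upper bounds:** By Lagrange duality, there is a $\gamma$ with $t^2h''(t)+\gamma th'(t)\le\Gamma$ on $[0,B]$. Since $\xi$ has mean $1$ and variance $2/d$, Taylor expansion with $c=1+\gamma/d$ gives $dG_d\le\Gamma+o(1)$.

For $V_d$, take $c=1+2\gamma/d$. For any Stein law, convexity together with (4) and (5) gives
$$\mathbb E[h(ct)-h(s)]\le\mathbb E[(ct-s)h'(ct)]=\tfrac2d\,\mathbb E\big[\gamma th'(ct)+cst\,h''(ct)\big].$$
By (6), any sequence of Stein laws with $d\to\infty$ has a subsequence that converges weakly with all moments. Since $U\to1$, its limit satisfies $\mathbb E[s\mid y,t]=t$, and in particular $t\le B$. The last expectation therefore tends to $\mathbb E[\gamma th'+t^2h'']\le\Gamma$.

**Lower bounds:** For a given law, put $f(c)=\mathbb E[h(ct)-h(s)]$. In both constructions below, $f'(1)=o(d^{-1/2})$, and $f''$ is bounded below by a positive constant on a fixed neighborhood of $1$. Convexity then gives $\inf_cf=f(1)-o(1/d)$.

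For $G_d$, draw $(y,s)$ from a law attaining $\Gamma$ and put $t=s\xi$. Taylor expansion gives $f(1)=\Gamma/d+o(1/d)$ and $f'(1)=o(d^{-1/2})$.

For $V_d$, fix $0<\epsilon<\Gamma$. Choose $B_1<B$ and a density $g$ of $(y,t)$ on $[0,B_1]$ such that
$$\int th'g=0,\qquad\int t^2h''g\ge\Gamma-\epsilon,$$
where integrals include the sum over labels. We may take $g$ polynomial, positive in the interior, and vanishing to order at least two at both ends. Indeed, such densities are weakly dense, and the sign assumption lets us restore the constraint by mixing. Put
$$\rho=g-\frac2d\,\frac{(t^2g)'}t,\qquad s=\frac{tg}\rho .$$
Since $tg'/g$ is bounded above, $\rho\ge(1-O(1/d))g$. Thus $s\in[0,B]$ for large $d$. Also $\int\rho=1-2/d$.

Integration by parts gives $\int s\,\mathcal D\psi\,\rho=\int t\psi'\rho$ for smooth $\psi$, so normalizing $\rho$ produces a Stein law. From $(t-s)\rho=-\frac2d(t^2g)'$ we obtain $\int(t-s)^2\rho=O(d^{-2})$, and hence
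$$\int\big(h(t)-h(s)\big)\rho=\int h'(t)(t-s)\rho+O(d^{-2})=\frac2d\int t^2h''g+O(d^{-2}).$$
Here $f'(1)=O(1/d)$. Therefore $\liminf dV_d\ge2(\Gamma-\epsilon)$. □

In other words, the best possible local search in dimension $2d$ has asymptotically the same guarantee as solving the semi-definite program and projecting to dimension $d$.

## 6 Case Study: Multidimensional Scaling

**Stress.** The normalized metric stress (cf. Kruskal, 1964) is $L_h$ with $h(t)=(1-\sqrt t)^2$. Assume all $\mathbf a_i\ne0$, and let $\sigma^*$ be the minimum stress over all dimensions.

**Corollary 3.** *For $d\ge2$, every local minimum of the stress has value*
$$\sigma\le\sigma^*+\frac{1-\sigma^*}d .$$
*For every $\epsilon>0$, some free instance has a one-dimensional embedding of stress below $\epsilon$ and a $d$-dimensional local minimum of stress above $1/d-\epsilon$.*

*Proof.* At a local minimum all $t_i$ are positive (de Leeuw, 1984). Otherwise the one-sided derivatives in some pair of directions $\pm\Delta$ would have a negative sum. Conditions (3) now give
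$$\mathbb E t=\mathbb E\sqrt t=1-\sigma,\qquad(1-\tfrac1d)\,\mathbb E[s/\sqrt t]\le\mathbb Es .$$
An optimal $C$ is optimally scaled, so $\mathbb Es=\mathbb E\sqrt s=1-\sigma^*$. The inequality $(\mathbb E\sqrt s)^2\le\mathbb E[s/\sqrt t]\;\mathbb E\sqrt t$ then gives the bound.

For tightness, let $s=1$ and let $t$ take the two values $(1-1/d)^2$ and $T$, with probabilities chosen so that $\mathbb Et=\mathbb E\sqrt t$. This law satisfies (3). As $T\to\infty$, the mass at $T$ is $O(1/T)$, so $\mathbb E\sqrt t\to1-1/d$. Apply Proposition 1(3). □

By Proposition 1(2), the same law shows that $1/d$ is also the worst case for stable points when $\sigma^*=0$. Theorem 1 and Corollary 1 give the best possible improvement, namely $1-(\mathbb E\sqrt\xi)^2$.

| Worst stress at a stable point when $\sigma^*=0$ | $d=2$ | $d=3$ | large $d$ |
|---|---|---|---|
| Training on the stress | $1/2$ | $1/3$ | $1/d$ |
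| Training on the optimal surrogate | $1-\pi/4\approx0.215$ | $1-8/(3\pi)\approx0.151$ | $\sim1/(2d)$ |

**Johnson–Lindenstrauss embeddings.** Take $N$ unit vectors with equal weights, so that $C=I$ is an exact fit. Suppose that $N\Pr(|\xi-1|\ge\epsilon)<1$. This is the usual union bound, and it holds for some $d=O(\epsilon^{-2}\log N)$. Choose a continuous $h\ge0$ that equals $1$ when $|t-1|\ge\epsilon$ and has $\mathbb Eh(\xi)<1/N$. By Corollary 1 with $c=1$, every stable point of (10) has $h(t_i)<1$ for all $i$, and so preserves all $N$ squared norms to within $\epsilon$. In contrast with Tsikouras et al. (2024), the search is over the projection itself and can start anywhere.

**General metrics.** When the distances are not Euclidean, a power law suffices.

**Corollary 4.** *Consider $N$ equally weighted pairs, and suppose some $C\succeq0$ has $1\le s_i\le D^2$ for all $i$. Let $\varphi(t)=t^\alpha/\alpha+t^{-\nu}/\nu$, where $\alpha\ge1$ and $0<\nu<d/2-1$. Then every stable point satisfies*
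$$\frac{\max_it_i}{\min_it_i}\le A\,N^{1/\alpha+1/\nu}D^2,\qquad A=\frac{d+2\alpha-2}{d-2\nu-2}.$$

*Proof.* The first condition in (3) says that $\mathbb Et^\alpha=\mathbb Et^{-\nu}=:Z$. The third condition and Jensen's inequality give
$$Z^{1+1/\nu}\le\mathbb Et^{-\nu-1}\le AD^2\,\mathbb Et^{\alpha-1}\le AD^2Z^{1-1/\alpha}.$$
Now use $\max t_i\le(NZ)^{1/\alpha}$ and $1/\min t_i\le(NZ)^{1/\nu}$. □

For a metric on $n$ points, take $\alpha=\nu$ of order $\epsilon^{-1}\log n$ and $d$ of order $\epsilon^{-2}\log n$. Every local minimum then has distortion within a factor $1+\epsilon$ of the best Euclidean embedding in any dimension. In particular, it attains the $O(\log n)$ bound of Bourgain (1985).

## 7 Case Study: Multi-label Classification and Tagging

**Training objective.** The losses of Mirzazadeh et al. (2015) involve several distances in each term. After averaging over terms, they take the form
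$$f(C)=\mathbb E\,\ell(\mathbf a_1'C\mathbf a_1,\dots,\mathbf a_k'C\mathbf a_k)+\beta\operatorname{tr}C .$$

**Proposition 2.** *If $\ell$ is convex and twice continuously differentiable, then every stable $Q$ and every $C\succeq0$ satisfy*
$$f(QQ')-f(C)\le\frac2d\;\mathbb E\sum_{j,l}\partial_{jl}\ell\;(\mathbf a_j'QQ'\mathbf a_l)(\mathbf a_j'C\mathbf a_l),$$
*where the derivatives are evaluated at the distances of $QQ'$.*

*Proof.* Let $S=\nabla f(QQ')$. Stability gives $SQ=0$, so convexity gives $f(QQ')-f(C)\le-\langle S,C\rangle$. Sum the Hessian over the directions used in Proposition 1(1). The result is $2d\langle S,C\rangle$ plus four times the displayed expectation, and it is nonnegative. □

**Results.** Suppose the squared distances in the loss are at most $R$ under both $QQ'$ and $C$. The products in Proposition 2 then form a positive semi-definite matrix with entries of magnitude at most $R^2$.

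For tagging with a logistic ranking loss, each term is a function of a signed sum of four distances, with second derivative at most $1/4$. The excess loss is therefore at most $8R^2/d$.

For the multi-label loss, take any convex $C^2$ margin function with slope in $[0,1]$ and second derivative at most $1/2$. Each of the two softmax terms has Hessian at most $\frac32\operatorname{diag}(\mathbf p)$ in the margins, where $\mathbf p$ is a probability vector. Each margin is a difference of two distances, so the excess loss is at most $24R^2/d$.

For a given $R$, neither bound depends on $d^*$ or on the number of objects or labels. This accounts for local minima that approach the optimum well before $d$ reaches $d^*$.

## 8 Conclusion

We have characterized the profiles of stable points for pairwise metric learning, and found the best guarantee that any pairwise training loss can offer in each dimension. Relative to Gaussian projection of the semi-definite solution, local search loses nothing on data that can be fitted exactly. Otherwise it loses an asymptotic factor of two in dimension. These are worst-case statements over local minima, and they do not describe which minimum a random initialization reaches. The exact value for losses that couple several distances remains open.

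## A An Auxiliary Lemma

**Lemma 1.** *Part 3 of Proposition 1 holds.*

The proof uses the principle of quantitative differentiation (cf. Dorronsoro, 1985): a map of bounded energy is nearly affine at most scales. We prove the version needed below.

It also uses Korn's inequality (see Oleinik et al., 1992). For an $H^1$ vector field $F$ on a cube in $\mathbb R^n$, there is a skew-symmetric matrix $W$ with
$$\int\|\nabla F-W\|_F^2\le c_n\int\|\nabla F+(\nabla F)'\|_F^2 .$$
By scaling, $c_n$ does not depend on the size of the cube.

*Proof.* We choose a small $\epsilon$, then $\eta\ll\epsilon$, then a large integer $J$, and finally a large integer $R$. Constants in $O(\cdot)$ depend only on $\pi,\varphi,B,d$, unless a subscript indicates otherwise. We repeatedly use a fact from linear algebra: a positive semi-definite form is bounded by a multiple of any other whose kernel is contained in its own.

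**Step 1: The graph.** Let $n=d+1$, and write $\bar v$ for the first $d$ coordinates of $v\in\mathbb R^n$. Let $t_0$ be the location of the well and put $\kappa^2=B/(2t_0)$. The vertex set is $\Omega=\{-2R,\dots,2R\}^n$. The embedding $Q$ places $v$ at $\bar v$. The one-dimensional comparison embedding places it at $\kappa v_n$.

Take the vectors from Proposition 1(2), with their weights $w_i$ and labels, and divide their last coordinates by $\kappa$. Approximate the results to within $\eta$ by rational vectors $\alpha_i$, without increasing the last coordinate in absolute value. By continuity, we can make the approximation so fine that, for every $G\in\mathbb R^{d\times n}$, the two expressions in (2) with $\mathbf q=\bar\alpha_i$ and $\mathbf z=G\alpha_i$ satisfy
$$|\text{first derivative}|\le\eta\|G\|_F,\qquad\text{second derivative}\ge-\eta\|G\|_F^2. \tag{11}$$

Let $q$ be a common denominator of the $\alpha_i$. Put $L_j=2^jq$ and $\zeta(v)=(1-\|v\|_\infty/R)_+$. There are two kinds of edges.

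- A *long edge* joins $v$ to $v+L_j\alpha_i$, for each $i$, each $1\le j\le J$, and each $v$ with $\zeta(v)>0$. It has label $y_i$, length parameter $\delta=L_j$, and weight $w_i\zeta(v)/J$.
- A *mesh edge* joins $v$ to $v+\mathbf m$ whenever both lie in $\Omega$. The *basic* directions $\mathbf m$ are $\mathbf e_k$ for $k\le d$ and $\mathbf e_k+\mathbf e_l$ for $k<l\le n$. We also include $\mathbf m=2\mathbf e_k$ for $k\le d$. Each mesh edge has weight $\epsilon$ and the label of the well. Its length parameter will be chosen so that $t=\|\bar{\mathbf m}\|^2/\delta^2$ is close to $t_0$.

Mesh edges have $s\le\kappa^2t\le B$ and carry an $O(\epsilon)$ fraction of the total weight. After normalizing the weights, the profiles therefore converge to $\pi$ in the required sense as $\epsilon,\eta\to0$.

**Step 2: Rigidity of the mesh.** For a displacement $u:\Omega\to\mathbb R^d$, define the *strains*
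$$E_{\mathbf m}(v)=\langle\bar{\mathbf m},\,u(v+\mathbf m)-u(v)\rangle .$$
Let $\mathcal E(u)$ be the sum of the squared basic strains. Let $\partial_k$ denote the forward difference, and put $\mathcal N(u)=\sum_{v}\sum_{k\le n}\|\partial_ku(v)\|^2$. Call $u$ *rigid* if $u(v)=W\bar v+u_0$ with $W$ skew-symmetric.

If the basic strains vanish on a lattice cube, then $u$ is rigid there. To see this, append a component $u_n=0$. The vanishing strains give $\partial_ku_k=0$ and $\partial_lu_k+\partial_ku_l=0$. Thus $\partial_j\partial_lu_k$ is symmetric in $j,l$ and antisymmetric in $l,k$, so it is zero. Hence $u$ is affine with a skew-symmetric gradient, whose last row and last column vanish.

Now apply Korn's inequality to the piecewise multilinear interpolant $F$ of $(u,0)$. On each unit cube, the preceding paragraph bounds $\int\|\nabla F+(\nabla F)'\|_F^2$ by a constant times the squared strains in that cube. The last row of $\nabla F$ is zero, so the last row and column of $W$ may be replaced by zero at the cost of a constant factor. It follows that, after subtracting a rigid displacement,
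$$\mathcal N(u)=O(\mathcal E(u)). \tag{12}$$

**Step 3: Making the gradient vanish.** Let $\Lambda(u)$ be the first derivative contributed by the long edges that start at the origin. It vanishes on rigid displacements. By Step 2, it is a finite combination of basic strains,
$$\Lambda(u)=\sum_{\mathbf m,x}\lambda_{\mathbf m,x}E_{\mathbf m}(x),$$
with coefficients independent of $R$.

For $u(v)=Gv$, this equals $\sum_{\mathbf m}(\sum_x\lambda_{\mathbf m,x})\langle\bar{\mathbf m},G\mathbf m\rangle$. The functionals $G\mapsto\langle\bar{\mathbf m},G\mathbf m\rangle$ are linearly independent over the basic directions. So (11) gives $\sum_x\lambda_{\mathbf m,x}=O(\eta)$.

In the first derivative of all long edges together, the coefficient of $E_{\mathbf m}(v)$ is therefore
$$\sum_x\lambda_{\mathbf m,x}\,\zeta(v-x)=O(\eta)+O_{\eta,J}(1/R)=O(\eta).$$
The corresponding mesh edge contributes $2\epsilon\,t\varphi'(t)/\|\bar{\mathbf m}\|^2$ to this coefficient. The function $t\varphi'(t)$ has a simple zero at $t_0$. We can thus choose $t=t_0+O(\eta/\epsilon)$ on each basic edge so that the two contributions cancel. On the remaining mesh edges, take $t=t_0$.

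Now $Q$ is a critical point. The objective is invariant under Euclidean motions, so rigid displacements lie in the kernel of its Hessian. We may therefore assume (12).

**Step 4: The Hessian.** By (2), the mesh contributes at least $c_0\epsilon\,\mathcal E(u)-O(\eta)\,\mathcal N(u)$, where $c_0>0$ is a constant.

Consider the long edges that start at $v$ at scale $j$. Let $G_{v,j}$ have columns $(u(v+2^j\mathbf e_k)-u(v))/2^j$, and write
$$\frac{u(v+L_j\alpha_i)-u(v)}{L_j}=G_{v,j}\alpha_i+\mathbf r_{v,j,i}.$$
By (11) and Young's inequality, these edges contribute at least
$$-\frac1J\Big(O(\eta)\,\|G_{v,j}\|_F^2+O(1/\eta)\sum_i\|\mathbf r_{v,j,i}\|^2\Big).$$
Cauchy–Schwarz along lattice paths gives $\sum_v\|G_{v,j}\|_F^2\le\mathcal N(u)$ for each $j$.

The remainders $\mathbf r_{v,j,i}$ depend only on the values of $u$ on a grid $v+2^j\{-M,\dots,M\}^n$, where $M\ge1$ is independent of $j$, $J$ and $R$. Suppose all second differences of $u$ on this grid vanish in the directions $\mathbf e_k$ and $\mathbf e_k+\mathbf e_l$, for $k,l\le n$. The first family makes $u$ affine in each variable, and the second removes the mixed terms. So $u$ is affine on the grid and the remainders vanish. In general, then, $\sum_i\|\mathbf r_{v,j,i}\|^2$ is at most $O_\eta(4^{-j})$ times the sum of these squared second differences.

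For one such direction $\mathbf m$, put
$$A(\ell)=\ell^{-2}\sum_v\|u(v+\ell\mathbf m)-u(v)\|^2,$$
summing over segments in $\Omega$. The parallelogram law gives
$$\frac1{4\ell^2}\sum_v\|u(v+2\ell\mathbf m)-2u(v+\ell\mathbf m)+u(v)\|^2\le A(\ell)-A(2\ell).$$
This telescopes over $\ell=2^j$, and $A(1)=O(\mathcal N(u))$. Each second difference at scale $j$ belongs to $O_\eta(1)$ of the grids. Consequently
$$\sum_{j,v,i}\|\mathbf r_{v,j,i}\|^2=O_\eta(\mathcal N(u)),$$
with a constant independent of $J$ and $R$. The full Hessian is thus at least
$$c_0\epsilon\,\mathcal E(u)-\big(O(\eta)+O_\eta(1/J)\big)\,\mathcal N(u).$$
By (12), it is positive definite modulo rigid displacements when $\eta\ll\epsilon$ and $J$ is large.

**Step 5: Making the graph bipartite.** Replace each vertex $v$ by two copies $v^+$ and $v^-$ at the same position. Replace each edge $\{v,x\}$ by $\{v^+,x^-\}$ and $\{v^-,x^+\}$. The profile is unchanged, and the gradient still vanishes.

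Write the displacement of $v^\pm$ as $u(v)\pm\omega(v)$. The new Hessian is twice the old one at $u$, plus twice the sum of the edge forms evaluated at $\omega(v)+\omega(x)$.

For each $k\le d$, every vertex lies in a triple $v,\ v+\mathbf e_k,\ v+2\mathbf e_k$ whose three pairs are mesh edges. The three pairwise sums of $\omega_k$ determine its three values. Hence the mesh contributes at least $(c_1\epsilon-O(\eta))\sum_v\|\omega(v)\|^2$ to the second part, for a constant $c_1>0$. The long edges contribute at least $-O(J^{-1}\sum_jL_j^{-2})\sum_v\|\omega(v)\|^2$. So the second part is positive definite for large $J$.

The Hessian is therefore positive definite transverse to the orbit of $Q$ under Euclidean motions. Since the objective is invariant under these motions, $Q$ is a local minimum of a free instance. □
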